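# Training One-versus-All Linear Classifiers Faster than One Pass per Label using Shared Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the training of $K$ one-versus-all (OVA) linear classifiers on $N$ samples with $D$ features and an average of $\overline L$ labels per sample. Fang, Cheng, Hsieh and Friedlander bounded the total number of iterations by $O(N\overline L/\epsilon^p)$, under a hypothesis on the subproblem solver. We propose OVA-Sketch, which needs no such hypothesis and accepts every convex Lipschitz loss and every convex regularizer. With $\overline N=N\overline L/K$, it performs the equivalent of $\tilde O(K((1+\overline N)/\epsilon)^{2/3})$ iterations. Each costs $ND^{o(1)}$ amortized operations instead of $ND$, and the remaining work is $\tilde O((N+K)D^{O(1)})$. For fixed accuracy, bounded label frequencies and $D^4\le\min\{N,K\}$, the total time is $(NK)^{1+o(1)}$, whereas reading dense data once per label takes $NKD$.

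**Keywords:** One-versus-All Classification, Nonsmooth Optimization, Sketching

## 1 Introduction

In extreme classification, the number of labels can be comparable to the number of samples, while a typical label has few positive samples. OVA fits one binary classifier per label. These subproblems share their data matrix, and each differs from the all-negative problem in only a few terms.

Fang et al. [1] use this fact by starting every subproblem at the all-negative solution. If the solver needs $O(\mathrm{gap}/\epsilon^p)$ iterations, their Theorem 3.1 gives $O(N\overline L/\epsilon^p)$ iterations in total. If it needs $O(\log(\mathrm{gap}/\epsilon))$, their Theorem 3.2 gives $O(K\log(\overline N/\epsilon))$.

Two costs remain. First, for a nonsmooth loss such as the hinge, the iteration bounds of standard solvers contain powers of $N$ or $D$, which these hypotheses treat as constants. Second, even one iteration per label costs $NKD$ on dense data.

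We reduce both costs when $D$ is at most a small power of $N$. From the all-negative problem we extract a center and a tolerance for the margin of each sample. These are shared by all labels of similar frequency. Each label then uses shared sketches of the data to find the samples that its current model underestimates. Because the sketches are shared, fast matrix multiplication can apply them to many labels at once.

## 2 Related Work

The relevant approaches fall into three groups.

**2.1 OVA-based approaches** DiSMEC [2] distributes the subproblems across machines, and PPDSparse [3] exploits primal and dual sparsity. The closest work is [1], from which we take the all-negative problem and the comparison of objectives through Hamming distance. Schultheis and Babbar [4] obtain further empirical gains by initializing with a separator of the class means.

**2.2 Single-problem solvers** Accelerated dual coordinate ascent [5] needs $\tilde O(\sqrt{N/\epsilon})$ passes for the L2-regularized sum of hinge losses. Cutting-plane methods [6] need $\tilde O(D)$ passes, and linear programs can be solved in $\tilde O(\sqrt D)$ passes [7, 8]. Interior point methods run in nearly linear time on tall dense linear programs [9], and in time $\tilde O(ND+D^6\sqrt N)$ on empirical risk minimization with barrier oracles [10]. Applied to every label, they still cost $NKD$. Karmarkar, O'Carroll and Sidford [11] maximize a margin to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Their objective is 1-Lipschitz, whereas the Lipschitz constant of ours can be of order $N$.

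**2.3 Reweighting and sketching approaches** Several of our ingredients are borrowed.

- Doubling the weights of violated constraints is due to Clarkson [12]. Assadi [13] uses it to obtain approximate solutions in few rounds.
- Our center combines the classical analytic center and maximum-volume inscribed ellipsoid.
- Tracking margins with heavy-hitter sketches over dyadic time intervals is standard in interior point methods [9, 10].
- Drawing the resolution at random follows multilevel Monte Carlo [14].
- Aggregating vectors before a fast matrix product goes back to Valiant [15].

Our contribution is a normalization that serves many labels at once, together with a method whose total sketch size per label is $\tilde O(N)$ at fixed accuracy.

## 3 Proposed Method

This section states the results and describes the algorithm. All proofs are in the supplementary material below.

**3.1 Problem Setup** Let $X\in\mathbb R^{N\times D}$ have rows $x_i^T$. Label $k$ has signs $y_k\in\{-1,+1\}^N$, positive set $P_k$ and frequency $n_k=|P_k|$, so $\sum_k n_k=N\overline L=K\overline N$. Put $y_0=-\mathbf 1$ and

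$$f_k(w)=\mathcal R(w)+C\sum_{i=1}^N l(y_{k,i}x_i^Tw).\tag{3.1}$$

Let $\mathcal B=\{w:\|w\|\le B\}$, where unmarked norms are Euclidean or spectral. We write $w_k^*$ and $f_k^*$ for a minimizer and the minimum of $f_k$ on $\mathcal B$.

**Assumptions:**

- $\|x_i\|\le1$, and each of $f_1,\dots,f_K$ has a global minimizer in $\mathcal B$, as in [1].
- $\mathcal R$ is convex, and $l$ is convex and $\alpha$-Lipschitz on $[-B,B]$.
- A value of $l$ costs $O(1)$ operations. A value and a subgradient of $\mathcal R$ cost $O(D^2)$.
- A number $V\ge1$ is known such that $\mathcal R$ varies by at most $C\alpha BV$ on $\mathcal B$.

We count operations on real numbers. The notation $\tilde O$ hides powers of $\Lambda=\lceil c_0\ln(2NKVC\alpha B/\epsilon)\rceil$, where $c_0$ is a large absolute constant. "With high probability" means with failure probability at most $e^{-\Lambda/2}$.

The lemmas and the algorithm use the normalization of §A.1. There $C=\alpha=B=1$, and $l$ is convex, 1-Lipschitz, continuously differentiable and piecewise quadratic on $\mathbb R$.

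**3.2 Key Observations** Group the labels into *classes*, indexed by the power of two $\Delta$ with $\Delta/2<1+n_k\le\Delta$. On $\mathcal B$ we have $|f_k-f_0|\le2\Delta$. As in Lemma 3.1 of [1], this gives

$$f_0(w_k^*)\le f_0^*+4\Delta.\tag{3.2}$$

All solutions of a class therefore lie in one sublevel set of $f_0$, whose shape we can compute once. Put $\phi(t)=l(-t)$ and

$$\Psi(u,s)=\mathcal R(u)+\tfrac12\sum_i\big[\phi(x_i^Tu+s_i)+\phi(x_i^Tu-s_i)\big].$$

This function is jointly convex, and $\Psi(u,s)\ge f_0(u)$.

**LEMMA 3.1.** *Let $D^3\le N$ and $\Delta\ge1$. In $\tilde O(ND^4)$ operations we can find, with high probability, $u\in\mathcal B$, $s\in(0,1]^N$ and a symmetric matrix $A$ such that*

$$\tfrac{1}{2N^2}I\preceq A\preceq I,\qquad \|Ax_i\|\le s_i,\qquad \Psi(u,s)\le f_0^*+6\Delta,$$

*and such that every $w\in\mathcal B$ with $f_0(w)\le f_0^*+6\Delta$ satisfies*

$$\|A^{-1}(w-u)\|\le2e^9D,\qquad \frac1N\sum_i\frac{|x_i^T(w-u)|}{s_i}\le2e^9.$$

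We call $(u,s,A)$ the *anchor* and define the scaled margins $\xi_i(w)=x_i^T(w-u)/s_i$. At $u$, moving all scaled margins by $\pm1$ costs only $O(\Delta)$ on average. At every solution of the class, the scaled margins have size $O(1)$ on average and $O(D)$ at worst. These two properties lead to our main result.

**THEOREM 3.1.** *Fix $\gamma>0$. Let $D^3\le N$ and $0<\epsilon\le C\alpha B$. Put $r_k=C\alpha B(1+n_k)/\epsilon$ and $r=\max_kr_k$. With probability at least $1-1/N$, OVA-Sketch returns $\hat w_1,\dots,\hat w_K$ with $f_k(\hat w_k)\le f_k^*+\epsilon$ for all $k$, using*

$$\tilde O\Big(D^\gamma N\,T_{total}+(N+K)\,D^{4+\gamma}\min\{r^6,D^9\}\Big)$$

*operations, where*

$$T_{total}=\sum_{k=1}^K\min\{r_k^{2/3},D\}\le K\left(\frac{C\alpha B(1+\overline N)}{\epsilon}\right)^{2/3}.$$

**REMARK 1.** Count $N$ inner products in $\mathbb R^D$ as one iteration. The first term pays for $\tilde O(T_{total})$ iterations. For fixed $C,\alpha,B$ and $\overline N\ge1$, this count is $\tilde O(K^{1/3}(N\overline L/\epsilon)^{2/3})$, against the conditional $O(N\overline L/\epsilon^p)$ of [1]. In addition, each iteration is cheaper by a factor $D^{1-\gamma}$ on dense data.

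**REMARK 2.** If $r=O(1)$ and $D^4\le\min\{N,K\}$, the time is $\tilde O(NKD^\gamma)$. If $D^{13}\le\min\{N,K\}$, the first term dominates for every $\epsilon$ and every distribution of label frequencies.

**3.3 OVA-Cap: A Solver with Capped Slopes** We first separate the loss into an affine part and nonnegative remainders.

**LEMMA 3.2.** *In $\tilde O(ND^2+D^3)$ operations we can find, with high probability, tangents $\tau_i$ of $\phi$ at points of $[-1,1]$ such that $g_0(w)=\mathcal R(w)+\sum_i\tau_i(x_i^Tw)$ is at least $f_0^*-1$ on $\mathcal B$.*

Fix a label $k$ of class $\Delta$ and put $Q=[N]\setminus P_k$. Define

$$g(w)=\frac1\Delta\Big(g_0(w)+\sum_{i\in P_k}(l-\tau_i)(x_i^Tw)-f_k^*\Big),\qquad d_i(\xi)=\frac N\Delta(\phi-\tau_i)(x_i^Tu+s_i\xi).$$

Both are convex, $d_i\ge0$, and

$$F(w):=\frac{f_k(w)-f_k^*}{\Delta}=g(w)+\frac1N\sum_{i\in Q}d_i(\xi_i(w)).$$

The additive constant $f_k^*$ is used only in the analysis.

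Each $i\in Q$ has a *cap* $c_i$, initially $1+b_i$, where $b_i=d_i(1)+d_i(-1)$. Define

$$d_i^c(\xi)=\min_\zeta\{d_i(\zeta)+c_i|\xi-\zeta|\},\qquad J_i=\{\zeta:|d_i'(\zeta)|\le c_i\}.$$

The interval $J_i$ contains $0$, because $|d_i'(0)|\le b_i$. The minimum is attained at the projection of $\xi$ onto $J_i$. Replacing $d_i$ by $d_i^c$ in $F$ gives a convex minorant $F^c$, which is nondecreasing in the caps.

Using the embedding (T2) of §A.1, compute once per class a matrix $S$ with $\tilde O(D)$ rows such that

$$\tfrac1N\|\xi(w)-\xi(w')\|_1\le\|S(w-w')\|_1\le\tfrac2N\|\xi(w)-\xi(w')\|_1.\tag{3.3}$$

Let $M$ be the power of two in $[2e^9D,4e^9D)$, and set

$$\mathcal W=\{w\in\mathcal B:\|A^{-1}(w-u)\|\le M,\ \|S(w-u)\|_1\le4e^9\},\qquad\psi(w)=\|S(w-u)\|_{1+1/\Lambda}^2.$$

By (3.2) and Lemma 3.1, $w_k^*\in\mathcal W$. On $\mathcal W$ we have $0\le\psi\le O(1)$, and $|\xi_i|\le M$ since $\|Ax_i\|\le s_i$.

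> **Algorithm 1** OVA-Cap (one label of class $\Delta$)
>
> **For** $\eta=1,\frac12,\frac14,\dots$, ending with the first $\eta\le\epsilon/\Delta$, run one *phase*. Caps carry over between phases.
>
> **For** rounds $t=1,\dots,T$, where $T=\Lambda M/\eta$:
>
> 1. Find $z_t\in\mathcal W$ minimizing $G_t=F^c+\eta\psi$ to within $\eta^2$.
> 2. Draw a level $\rho_t\in\{\eta,2\eta,4\eta,\dots,M\}$ with $\Pr[\rho_t\le x]=x/M$ for every $x$ in this set.
> 3. Obtain $\hat\xi$ with $\|\hat\xi-\xi(z_t)\|_\infty\le\rho_t/4$. Double $c_i$ for every $i\in Q$ with $\mathrm{dist}(\hat\xi_i,J_i)\ge\rho_t/2$.
>
> The phase outputs $\hat w=(\bar z+5\eta u)/(1+5\eta)$, where $\bar z=\frac1T\sum_tz_t$.

Most rounds use a coarse level and look only for large violations. Write $\mu_t=\min_{\mathcal W}G_t$.

**LEMMA 3.3.** *With high probability, if Steps 1 and 3 meet their specifications, then in every phase*

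$$F(\hat w)=O(\eta),\qquad -O(\eta)\le\mu_1\le\dots\le\mu_T\le O(\eta),\qquad\sum_ic_i=\tilde O(N/\eta).$$

*Moreover, level $\rho$ is drawn $O(\Lambda\rho/\eta)$ times per phase, and each cap is doubled at most $\log_2(4N)$ times in the whole run.*

Since the total cap is small, Step 1 can be carried out by sampling.

**LEMMA 3.4.** *If $\sum_ic_i=\tilde O(N/\eta)$, Step 1 can be performed with high probability in $\tilde O(D^3(\Delta/\epsilon)^5)$ operations.*

**3.4 OVA-Sketch: Speeding up OVA-Cap with Shared Sketches** Computing all margins in every round would take about $D/\eta$ passes per phase. We instead sketch differences of iterates, which are small in aggregate.

**LEMMA 3.5.** *For rounds $t<t'$ of one phase,*

$$\|S(z_{t'}-z_t)\|_1^2\le\frac{2e^2\Lambda}{\eta}\,(\mu_{t'}-\mu_t+2\eta^2).$$

Fix a phase and a level $\rho$. Let $z^{(1)},z^{(2)},\dots$ be the iterates of the rounds that draw $\rho$, and put $z^{(0)}=u$ and $\hat\xi^{(0)}=0$. For $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared. At the $j$-th such round, put

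$$q_j=z^{(j)}-z^{(j^-)},\qquad\tilde X=\mathrm{diag}(s)^{-1}X.$$

Let $m_j$ be the least power of two that is at least $1+4\Lambda N\|Sq_j\|_1/\rho$, truncated at $N$. Draw a fresh heavy-hitter sketch $\Pi$ with parameter $m_j$, as in (T3) of §A.1, or take $\Pi=I$ if $m_j=N$. Decode $(\Pi\tilde X)q_j$ into a sparse estimate $a_j$ of $\tilde Xq_j$. Step 3 then uses

$$\hat\xi^{(j)}=\hat\xi^{(j^-)}+a_j.$$

**LEMMA 3.6.** *With high probability these estimates meet the specification of Step 3. For one label, the sum of the $m_j$ over all phases and levels is $\tilde O(N(\Delta/\epsilon)^{2/3})$. Given the products $(\Pi\tilde X)q_j$, all executions of Step 3 together take the same order of operations.*

**3.5 Batching for OVA-Sketch** The matrix $\tilde X$ depends on the class but not on the label. OVA-Sketch therefore runs all labels of a class in lockstep. In each round, the labels that request the same parameter $m_j$ share one sketch, and their vectors $q_j$ form the columns of one matrix product. Classes with $\Delta/\epsilon>D^{3/2}$ use a cutting-plane method instead, also in lockstep.

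## 4 Comparison of Running Times

**4.1 Upper bounds** Table 1 treats the hinge loss on dense data, with $K=\Theta(N)$, $r=O(1)$ and $D^4\le N$. For pass-based methods, it grants perfect batching across labels and ignores all other work.

| Method | Total time, up to $N^{o(1)}$ |
|---|---|
| One ordinary iteration per label, the best case of [1] | $N^2D$ |
| Accelerated dual ascent [5], batched | $N^{5/2}$ |
| Interior point method [10], label by label | $N^2D+N^{3/2}D^6$ |
| Cutting planes [6], batched | $N^2D$ |
| Interior point method [7, 8], batched (linear programs only) | $N^2\sqrt D$ |
| **OVA-Sketch** | $N^2$ |

Table 1: Time to train all classifiers.

**4.2 The factor $NK$** The Orthogonal Vectors problem asks whether two lists of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair with one vector from each list. Backurs, Indyk and Schmidt [16] gave fine-grained reductions to kernel and neural network training. A simple reduction also applies here.

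**THEOREM 4.1.** *Take the hinge loss, $\mathcal R(w)=\frac12\|w\|^2$, $C=1$, $B=4$, $K=\Theta(N)$ and all $n_k=1$. If all classifiers can be trained to accuracy $\epsilon$ in time $N^{2-\delta}(D/\epsilon)^{O(1)}$ for some $\delta\in(0,1)$, then Orthogonal Vectors can be solved in time $n^{2-\delta}d^{O(1)}$.*

We state this only as a reduction. The Strong Exponential Time Hypothesis, the traditional evidence that Orthogonal Vectors is hard, has been reported false (see the account in [17]).

## 5 Conclusion

The all-negative problem supplies a scale for every margin as well as a starting point. Sharing these scales removes the solver hypothesis of [1] for convex problems and lowers the iteration count. At fixed accuracy, it brings the cost per label below that of reading a dense data matrix.

The result is theoretical. It relies on fast matrix multiplication, stores at least $N$ numbers per active label, and gives no gain for very high-dimensional data. Whether $NKD^{o(1)}$ time is possible with only logarithmic dependence on $1/\epsilon$ remains open.

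## A Supplementary Material

**A.1 Tools and normalization** We use five known results.

**(T1) Cutting planes [6].** The method queries points of $\mathbb R^n$ and receives halfspaces whose interiors exclude the query. After $\tilde O(n)$ queries and $\tilde O(n^3)$ further operations, with high probability the intersection of these halfspaces with $[-1,1]^n$ contains no ball of a prescribed radius $e^{-O(\Lambda)}$. In particular, with as many separation and first-order queries, it minimizes a convex function of range $e^{O(\Lambda)}$ to accuracy $e^{-O(\Lambda)}$ over a convex subset of the cube containing a ball of radius $e^{-O(\Lambda)}$.

**(T2) $\ell_1$ embeddings [18, 19].** Given $Y\in\mathbb R^{N\times D}$, in $\tilde O(ND^2)$ operations one can find $S$ with $\tilde O(D)$ rows such that, with high probability, $\|Yq\|_1\le\|Sq\|_1\le2\|Yq\|_1$ for all $q$.

**(T3) Heavy hitters [20, 21].** For $m\le N$, in $\tilde O(N)$ operations one can draw $\Pi$ with $\tilde O(m)$ rows and $\tilde O(1)$ nonzeros per column. For each fixed $y\in\mathbb R^N$, with high probability a decoder maps $\Pi y$, in $\tilde O(m)$ operations, to an $\tilde O(m)$-sparse vector $a$ with $\|a-y\|_\infty\le\|y\|_1/m$.

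**(T4) Rectangular products [22].** The dual exponent of matrix multiplication exceeds $0.465$. Hence a $D^3\times D$ by $D\times D^3$ product costs $O(D^{6+\gamma})$. By blocking and symmetry, an $a\times D$ by $D\times b$ product, or a $D\times a$ by $a\times b$ product, costs $O(D^\gamma(a+D^3)(b+D^3))$. With only the earlier bound $0.3213$ [23], the same proof gives Theorem 3.1 with $D^{3.12}$ and $D^{4.12}$ in place of $D^3$ and $D^4$.

**(T5) Uniform convexity [24].** For $1<p\le2$,
$$\|a\|_p^2+\|b\|_p^2-2\big\|\tfrac{a+b}2\big\|_p^2\ge\tfrac{p-1}2\|a-b\|_p^2.$$

To normalize, rescale $w$ by $B$ and divide the objectives by $C\alpha B$. Then $C=\alpha=B=1$ and $\epsilon\le1$. Let $h=1/\lceil N/\epsilon\rceil$. Interpolate $l$ linearly on the grid of mesh $h$ in $[-1,1]$, extend the two end pieces to $\mathbb R$, and average over a centered window of length $h$.

The resulting loss is convex, 1-Lipschitz and piecewise quadratic, with a $(2/h)$-Lipschitz derivative. Each of its $O(1/h)$ pieces is computable from $O(1)$ values of $l$. In particular, the endpoints of $J_i$ can be found by bisection in $\tilde O(1)$ operations. Each $f_k$ changes by at most $Nh\le\epsilon$ on $\mathcal B$. It therefore suffices to reach error $O(\epsilon)$ for the new loss, and then to scale $\epsilon$ by a constant.

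**A.2 Proof of Lemma 3.1** Consider minimizing

$$\Phi(u,s,A)=\frac{\Psi(u,s)}\Delta-\frac1N\sum_i\ln s_i-\frac1D\ln|\det A|$$

over the convex set given by $u\in\mathcal B$, $\|A\|\le1$ and $\|Ax_i\|\le s_i\le1$. We first show how to find a $1/N$-accurate minimizer.

Replacing $A$ by $(A^TA)^{1/2}$ preserves feasibility and $\Phi$. We may therefore take $A$ symmetric and positive definite, and then $\Phi$ is convex. Mixing such a triple with $(u,\mathbf 1,I)$, with weight $1/(2N^2)$ on the latter, does not increase either logarithmic term. It increases $\Psi$ by at most $1/(2N)$. So it suffices to reach accuracy $1/(2N)$ subject to $A\succeq I/(2N^2)$.

Given $(u,A)$, each $s_i$ is optimized by bisection over the pieces of $\phi$ and one quadratic equation. The resulting term is convex in $(x_i^Tu,\|Ax_i\|)$ and nondecreasing in the second argument. The one-dimensional optimality conditions give a subgradient. Thus a first-order query for the reduced objective costs $\tilde O(ND^2)$, and its range is $e^{O(\Lambda)}$. There are $O(D^2)$ variables, so (T1) takes $\tilde O(ND^4+D^6)=\tilde O(ND^4)$ operations.

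Now take $w,w'\in\mathcal B$ and put $q=(w-w')/2$. Choose a unit vector $v$ with $q^TA^{-1}v=\|A^{-1}q\|$. The triple

$$\big((w+w')/2,\ (|x_i^Tq|)_i,\ vq^T\big)$$

is feasible, and its value of $\Psi$ is at most $\frac12(f_0(w)+f_0(w'))$. Mix it into $(u,s,A)$ with weight $1/(n+1)$. This multiplies $s_i$ by $\frac n{n+1}\big(1+\frac{|x_i^Tq|}{ns_i}\big)$, and it multiplies $\det A$ by $\big(\frac n{n+1}\big)^D\big(1+\frac{\|A^{-1}q\|}n\big)$. Since $\Phi$ cannot decrease by more than $1/N$,

$$\frac1N\sum_i\ln\Big(1+\frac{|x_i^Tq|}{ns_i}\Big)+\frac1D\ln\Big(1+\frac{\|A^{-1}q\|}n\Big)\le\frac1N+\frac2n+\frac{\frac12(f_0(w)+f_0(w'))-\Psi(u,s)}{(n+1)\Delta}.$$

Taking $n=1$ and $w=w'=w_0^*$ gives $\Psi(u,s)\le f_0^*+6\Delta$.

Next take $w'=u$ and any $w$ with $f_0(w)\le f_0^*+6\Delta$. For $n\le N$, the right side is at most $9/n$. The choice $n=D$ gives $\|A^{-1}q\|\le e^9D$. The choice $n=N$, together with $\prod_i(1+t_i)\ge\sum_it_i$ for $t_i\ge0$, gives $\frac1N\sum_i|x_i^Tq|/s_i\le e^9$. ∎

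**A.3 Proof of Lemma 3.2** The sum $\sum_i\phi(x_i^Tw)$ has a $\kappa$-Lipschitz gradient, where $\kappa=2N/h$. Put $\theta=1/(4\kappa)$. Use (T1) to find a $\theta/2$-accurate minimizer $w_0$ of $f_0$ on $\mathcal B$, and let $\tau_i$ be the tangent at $x_i^Tw_0$. For $w\in\mathcal B$,

$$f_0(w_0)-\theta/2\le f_0(w_0+\theta(w-w_0))\le(1-\theta)f_0(w_0)+\theta g_0(w)+2\kappa\theta^2.$$

Since $2\kappa\theta^2=\theta/2$, we get $g_0(w)\ge f_0(w_0)-1\ge f_0^*-1$. ∎

**A.4 Proof of Lemma 3.3** We start with four bounds:

$$g\ge-7\ \text{on }\mathcal B,\qquad g(u)\le10,\qquad\frac1N\sum_ib_i\le14,\qquad|d_i'|\le2N.\tag{A.1}$$

The first follows from Lemma 3.2, $f_k^*\le f_0^*+2\Delta$, and $|l-\tau_i|\le4$ on $[-1,1]$. The second follows from $g\le F$ and $f_k(u)\le f_0^*+8\Delta\le f_k^*+10\Delta$. For the third, $\frac1N\sum_{i=1}^Nb_i=2(\Psi(u,s)-g_0(u))/\Delta$. The fourth holds because $s_i\le1\le\Delta$.

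Caps only grow, so $G_t$ and $\mu_t$ are nondecreasing within a phase. Also $\mu_t\le F(w_k^*)+\eta\psi(w_k^*)=O(\eta)$. The number of draws of level $\rho$ is binomial with mean at most $\Lambda\rho/\eta$, and a Chernoff bound gives the stated count.

*Violations.* Let $v_{t,i}=\mathrm{dist}(\xi_i(z_t),J_i)$, using the caps at the start of round $t$. Since $0\in J_i$, we have $v_{t,i}\le M$. Step 3 doubles $c_i$ whenever $v_{t,i}\ge\rho_t$, and only when $v_{t,i}\ge\rho_t/4$. Once $c_i\ge2N$, we have $J_i=\mathbb R$. Hence $c_i$ is doubled at most $\log_2(4N)$ times.

Fix $i$. Let $I_t$ indicate the event $\rho_t\le v_{t,i}$, and let $\pi_t$ be its probability given everything before Step 2 of round $t$. The law of $\rho_t$ gives $\pi_t\ge(v_{t,i}-\eta)/(2M)$. The conditional expectation of $e^{-I_t}$ is at most $e^{-\pi_t/2}$, so

$$\mathbb E\exp\sum_t(\pi_t/2-I_t)\le1.$$

By Markov's inequality, with high probability $\sum_t\pi_t\le2\sum_tI_t+\Lambda$. When Step 3 is correct, $\sum_tI_t\le\log_2(4N)$, so $\sum_t\pi_t\le2\Lambda$. Therefore

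$$\frac1T\sum_tv_{t,i}\le\eta+\frac{4M\Lambda}T=5\eta.\tag{A.2}$$

*Accuracy.* Let $\zeta_{t,i}$ be the projection of $\xi_i(z_t)$ onto $J_i$ in round $t$, and let $\bar\zeta_i$ be its average over the phase. By (A.2), $\xi_i(\bar z)=\bar\zeta_i+5\eta e_i$ with $|e_i|\le1$. Since $\xi(u)=0$,

$$\xi_i(\hat w)=\frac{\bar\zeta_i+5\eta e_i}{1+5\eta}.$$

Using convexity, $d_i(e_i)\le b_i$ and (A.1), we obtain

$$
\begin{aligned}
0\le(1+5\eta)F(\hat w)&\le\frac1T\sum_t\Big[g(z_t)+\frac1N\sum_{i\in Q}d_i(\zeta_{t,i})\Big]+5\eta\Big[g(u)+\frac1N\sum_{i\in Q}b_i\Big]\\
&\le\frac1T\sum_tG_t(z_t)+120\eta\ \le\ \mu_T+121\eta.
\end{aligned}
$$

This proves both $F(\hat w)=O(\eta)$ and $\mu_T\ge-121\eta$. Since $\psi=O(1)$, the latter gives $F^c\ge-O(\eta)$ on $\mathcal W$ for all subsequent caps. That is the required lower bound on $\mu_1$ in the next phase. In the first phase, $\mu_1\ge-7$. None of these constants depends on the phase.

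*Total cap.* In round $t$,

$$\frac1N\sum_{i\in Q}c_iv_{t,i}\le F^c(z_t)-g(z_t)\le\mu_t+\eta^2+7=O(1).$$

Only caps with $v_{t,i}\ge\rho_t/4$ are doubled, so the round adds $O(N/\rho_t)$ to $\sum_ic_i$. Each level thus adds $O(N\Lambda/\eta)$ per phase. The initial total is at most $15N$. Summing over the levels and the phases so far gives $\tilde O(N/\eta)$. This argument also applies to every initial segment of the run. ∎

**A.5 Proof of Lemma 3.4** Write $G=G_t=g+Y+\eta\psi$, where $Y=\frac1N\sum_{i\in Q}d_i^c(\xi_i)$. Let $z^\star$ minimize $G$ on $\mathcal W$, with value $\mu$. Then $-7\le\mu\le O(1)$. Put $\bar c=\frac1N\sum_{i\in Q}c_i$.

Draw $i$ with probability proportional to $c_i$, using a binary tree of partial sums. Then $\bar c\,d_i^c(\xi_i(w))/c_i$ is convex in $w$ and has mean $Y(w)$. On $\mathcal W$ it lies in $[0,\bar c(1+M)]$, because $d_i^c(\xi)\le d_i(0)+c_i|\xi|$ and $d_i(0)\le c_i$.

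Let $\delta$ be a sufficiently small constant times $\eta^2$. Form $\hat G$ by replacing $Y$ with the average $\hat Y$ of

$$n=O(1+\Lambda\bar cM/\delta^2)=\tilde O(D/\eta^5)$$

independent copies. At any fixed $w\in\mathcal W$, Bernstein's inequality gives $|\hat Y-Y|\le\delta(1+Y)$ with high probability. Since $Y\le G+7$,

$$|\hat G(w)-G(w)|\le\delta(8+G(w)).\tag{A.3}$$

Run (T1), answering queries outside $\mathcal W$ by separation. At a query $w\in\mathcal W$, draw a fresh $\hat G$ and cut with its subgradient at $w$, stopping if that subgradient is zero. With high probability, each $\hat G$ satisfies (A.3) both at its own query and at $z^\star$.

Suppose every query in $\mathcal W$ has $G(w)\ge\mu+\eta^2/4$. Then (A.3) gives $\hat G(w)\ge\mu+\eta^2/5$ and $\hat G(z^\star)\le\mu+\eta^2/20$. Each $\hat G$ varies by at most $e^\Lambda$ on $\mathcal W$. By convexity, $\hat G\le\hat G(z^\star)+e^{-\Lambda}<\hat G(w)$ on

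$$\mathcal W'=z^\star+e^{-2\Lambda}(\mathcal W-z^\star).$$

So no subgradient vanishes, and every cut retains $\mathcal W'$. But $\mathcal W$ contains all points of $\mathcal B$ within $1/(2N^2)$ of $u$. Hence $\mathcal W'$ contains a ball of radius $e^{-O(\Lambda)}$, contradicting (T1).

Some query therefore has $G(w)<\mu+\eta^2/4$. By (A.3), the query with the smallest sampled value has $G\le\mu+\eta^2/4+O(\delta)\le\mu+\eta^2$.

With the affine part of $g_0$ precomputed, a query costs $\tilde O(nD+D^2+\Delta D)$. There are $\tilde O(D)$ queries, and $1/\eta\le2\Delta/\epsilon$. ∎

**A.6 Proof of Lemma 3.5** The matrix $S$ has at most $e^\Lambda$ rows, so $\|Sq\|_1\le e\|Sq\|_{1+1/\Lambda}$. By (T5) and the convexity of $F^c$,

$$\frac{\eta}{2e^2\Lambda}\|S(z_{t'}-z_t)\|_1^2\le G_t(z_t)+G_t(z_{t'})-2\mu_t.$$

Now use $G_t(z_t)\le\mu_t+\eta^2$ and $G_t(z_{t'})\le G_{t'}(z_{t'})\le\mu_{t'}+\eta^2$. ∎

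**A.7 Proof of Lemma 3.6** *Accuracy.* Each sketch is drawn after its input is fixed. By (T3) and (3.3),

$$\|a_j-\tilde Xq_j\|_\infty\le\rho/(4\Lambda).$$

The chain $j,j^-,(j^-)^-,\dots$ has at most $\Lambda$ nonzero terms, and the corresponding vectors $\tilde Xq$ sum to $\xi(z^{(j)})$. The total error is at most $\rho/4$.

*Size.* Suppose level $\rho$ is drawn $\nu=\tilde O(\rho/\eta)$ times in the phase. Consider the indices $j$ with a given lowest nonzero binary digit. Their intervals $[j^-,j]$ are disjoint. At most one starts at $0$, and for it $\|Sq_j\|_1=O(1)$. For the others, the differences of $\mu$ in Lemma 3.5 sum to $O(\eta)$ by Lemma 3.3. These indices therefore satisfy $\sum\|Sq_j\|_1^2=\tilde O(1+\nu\eta)$.

Applying Cauchy–Schwarz and summing over the digits gives

$$\sum_{j\le\nu}\|Sq_j\|_1=\tilde O(\sqrt\nu+\nu\sqrt\eta).$$

Consequently

$$\sum_jm_j=\tilde O\Big(\nu+\frac N{\sqrt{\rho\eta}}+\frac N{\sqrt\eta}\Big),\qquad\text{and also}\qquad\sum_jm_j\le N\nu=\tilde O\Big(\frac{N\rho}\eta\Big).$$

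Sketches are used only when $\Delta/\epsilon\le D^{3/2}$, so $\nu=\tilde O(D^{5/2})=\tilde O(N)$. Use the first bound for $\rho\ge\eta^{1/3}$ and the second otherwise. Both give $\tilde O(N\eta^{-2/3})$. There are $O(\Lambda^2)$ pairs of a phase and a level.

*Bookkeeping.* Keep one array $\hat\xi$ per phase and level. Each $a_j$ is added to it once, and is subtracted at most once, when it leaves the current chain. Since $J_i$ only grows, index $i$ can trigger a doubling only if its array entry has changed or it triggered one at the previous visit to this level. Initially no index triggers one, because $0\in J_i$. We inspect just these two kinds of indices. The first kind occurs $\tilde O(\sum_jm_j)$ times, and the second at most $N\log_2(4N)$ times in total. Each inspection or update costs $\tilde O(1)$. ∎

**A.8 Proof of Theorem 3.1** The number of random events used above is polynomial in $N$, $K$, $1/\epsilon$ and $\Lambda$. For large $c_0$, a union bound over the first failure shows that all of them hold with probability at least $1-1/N$. This needs no independence between labels.

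Consider a class of $K_\Delta$ labels with $\Delta/\epsilon\le D^{3/2}$. By Lemma 3.3, the last phase has error $O(\eta\Delta)=O(\epsilon)$. There are $\tilde O(D\Delta/\epsilon)$ rounds in all, and the costs are as follows.

- The anchor, the tangents and $S$ cost $\tilde O(ND^4)$.
- Step 1 costs $\tilde O(K_\Delta D^4(\Delta/\epsilon)^6)$, by Lemma 3.4.
- Initialization, decoding and cap updates cost $\tilde O(K_\Delta N(\Delta/\epsilon)^{2/3})$, by Lemma 3.6.
- Each round forms $O(\Lambda)$ matrices $\Pi\tilde X$, at $\tilde O(ND)$ each.
- Multiplying such a matrix with $a=\tilde O(N)$ rows by the vectors of $b$ labels costs $\tilde O(D^\gamma ab+D^{3+\gamma}(N+K_\Delta))$, by (T4) and $D^3\le N$. By Lemma 3.6, the sum of $ab$ over all products is $\tilde O(K_\Delta N(\Delta/\epsilon)^{2/3})$.

The total for the class is

$$\tilde O\Big(D^\gamma NK_\Delta(\Delta/\epsilon)^{2/3}+(N+K_\Delta)D^{4+\gamma}(\Delta/\epsilon)^6\Big).$$

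For a class with $\Delta/\epsilon>D^{3/2}$, apply (T1) to all its objectives in lockstep. Each of the $\tilde O(D)$ steps needs one batched product with $X$ and one with $X^T$. By (T4), the cost is $\tilde O(D^{1+\gamma}NK_\Delta+(N+K_\Delta)D^{4+\gamma})$.

There are $O(\log N)$ classes, and $r_k\le\Delta/\epsilon<2r_k$ within each. Summing over the classes gives the running time. The bound on $T_{total}$ is Jensen's inequality for $t\mapsto t^{2/3}$. ∎

**A.9 Proof of Theorem 4.1** Let $U,U'$ be the two lists. We may assume that they contain no zero vector. Put $\sigma=1/(2\sqrt d)$ and create $32n$ samples in $\mathbb R^{1+d}$, all of norm at most one:

- $(3/4,\sigma b)$ for each $b\in U'$, which is the only positive sample of label $b$;
- $((1-\sigma^2)/2,-\sigma a)$ for each $a\in U$;
- $20n$ copies of $(1/2,0)$ and $10n$ copies of $(-1/2,0)$.

Write $w=(t,v)$. At $t=-2$, the last group contributes the subdifferential $[-5n,5n]$ in $t$. For every $v$, the remaining terms have slope at most $2+2n$ in absolute value there. So the minimizer has $t=-2$. Up to a constant, the objective of label $b$ is then

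$$\tfrac12\|v\|^2+(\tfrac52-\sigma b^Tv)_++\sum_{b'\ne b}(\sigma b'^Tv-\tfrac12)_++\sum_{a\in U}(\sigma^2-\sigma a^Tv)_+.$$

Its value at $v=\sigma\mathbf 1$ is at most $21/8$. Hence the minimizer $v^*$ has $\|v^*\|^2\le21/4$, and $B=4$ is valid. For $\|v\|<1$, the second term is affine and the third vanishes.

If no $a$ is orthogonal to $b$, the last sum vanishes at $\sigma b$, so $v^*=\sigma b$.

If some $a$ is orthogonal to $b$, then $\|v^*-\sigma b\|\ge\sigma^2$. Otherwise $\|v^*\|<1$ and the hinge term of $a$ is strictly positive at $v^*$. Stationarity would then give $v^*-\sigma b=\sigma\sum_{a'}\lambda_{a'}a'$ with $\lambda\ge0$ and $\lambda_a=1$. This vector has norm at least $\sigma$, a contradiction.

By strong convexity, accuracy $\epsilon=\sigma^4/18$ determines $v^*$ to within $\sigma^2/3$. Each returned classifier therefore distinguishes the two cases in $O(d)$ operations. ∎
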